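# One sweep of the Brown–Brent algorithm on Gaussian singular systems: a square-root threshold for the rank defect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Near a singular root, a Newton step from a nondegenerate null direction halves the error, whatever the rank defect $r$. We ask how large $r$ may be before the Brown–Brent algorithm loses this property. In the worst case $r=2$ is already too large. We then consider one sweep, started along a fixed null direction, on $n$ equations with Gaussian linear and quadratic terms. If $n\to\infty$ and $r\log^4r\le n-r$, the sweep agrees asymptotically with Newton's step exactly when $r=o(\sqrt n)$. As $r\to\infty$, the relative deviation has order $\min\{r/\sqrt n,r^{1/4}\}$ in probability, and we find its limit law on both sides of the crossover $r=n^{2/3}$.

*MSC:* 65H10; 60B20

*Keywords:* Singular nonlinear system; Brown algorithm; Brent algorithm; Rank defect; Average-case analysis

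## 1. Introduction

Let $F=(f_1,\dots,f_n)^{\mathrm T}$ be of class $C^2$ near a solution $x^*\in\mathbb R^n$ of

$$F(x)=0,\tag{1.1}$$

and suppose that

$$\operatorname{rank}F'(x^*)=m=n-r,\qquad r\ge1,\qquad \nabla f_i(x^*)\ne0\quad(1\le i\le n).\tag{1.2}$$

Newton's method in this situation was studied by Reddien [12], Decker and Kelley [4] and Griewank [7]. Under a nondegeneracy condition on the second derivatives, its iterates approach $x^*$ along the null space of $F'(x^*)$, and the error ratio tends to $1/2$ for every $r$. Izmailov et al. [8] extended this picture to a class of perturbed Newton methods. Faster convergence can be obtained from tensor models [13] or from additional derivatives, see [9].

The methods of Brown [2] and Brent [1] linearize one equation at a time and need only $n(n+3)/2$ scalar function values per sweep. At nonsingular roots they converge quadratically, see also [5,10]. We use Brent's orthogonal version, stated geometrically.

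**Algorithm 1.1.** *Step* 0: Given $x$ and a difference step $h$, put $y_1=x$ and $A_0=\mathbb R^n$. Do Steps 1 and 2 for $i=1,\dots,n$.

*Step* 1: Let $\ell_i$ be the affine function on $A_{i-1}$ which agrees with $f_i$ at $y_i$ and at the points $y_i+hv$, where $v$ runs through an orthonormal basis of the directions of $A_{i-1}$. For $h=0$, use exact derivatives.

*Step* 2: Put $A_i=\{y\in A_{i-1}:\ell_i(y)=0\}$. Let $y_{i+1}$ be the point of $A_i$ nearest to $y_i$, or equivalently to $x$. The sweep breaks down if $\ell_i$ is constant.

*Step* 3: Return $x^+=y_{n+1}$.

End of Algorithm 1.1.

Ge, Xia and Liu [6] proposed to modify this algorithm by a space transformation when (1.2) holds with $r\ll n$. Their setting suggests a question for which we have found no answer in the literature: *how small must $r$ be, compared with $n$, for the unmodified sweep to behave like a Newton step?* We do not use the convergence theorem of [6], which does not hold as stated, see Example 4.2.

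The worst-case answer is $r=1$. The typical answer is quite different. Take Gaussian systems with $r\log^4r\le m$, let the starting point tend to $x^*$ along a fixed null direction, and then let $n\to\infty$. We prove that one sweep multiplies the error by a factor which, in probability,

- tends to $1/2$ if $r\ll n^{1/2}$;
- has order $r/\sqrt n$ if $n^{1/2}\ll r\ll n^{2/3}$;
- has order $r^{1/4}$ if $r\gg n^{2/3}$.

On the same systems, Newton's factor is $1/2$ almost surely.

Section 2 derives the limit of a sweep at a singular root. Section 3 gives the limit laws, and shows that other linearization points in the eliminated subspaces do not raise the threshold, provided they are not too far from the root. Examples are given in Section 4.

## 2. The reduced algorithm

We write $|\cdot|$ for the Euclidean norm. Take $x^*=0$ and orthogonal coordinates $x=(w,t)\in\mathbb R^m\times\mathbb R^r$ in which the null space is $\{w=0\}$. Define $J_i\in\mathbb R^m$ and quadratic forms $q_i$ by

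$$\nabla f_i(0)=(J_i,0),\qquad f_i(0,t)=q_i(t)+o(|t|^2).$$

The linearization of $q_i$ at $u$ is $z\mapsto\nabla q_i(u)\cdot(z-u/2)$.

**Algorithm 2.1.** *Step* 0: Given a unit vector $e\in\mathbb R^r$, put $L_0=\mathbb R^r$, $u_1=e$ and

$$\lambda_i(z)=\nabla q_i(e)\cdot(z-e/2),\qquad i\le m.$$

Do Steps 1 and 2 for $j=1,\dots,r$.

*Step* 1: Put $g_j=\nabla q_{m+j}(u_j)$, $\lambda_{m+j}(z)=g_j\cdot(z-u_j/2)$ and

$$L_j=\{z:\text{ some }W\in\mathbb R^m\text{ satisfies }J_i\cdot W+\lambda_i(z)=0\text{ for all }i\le m+j\}.$$

*Step* 2: Let $u_{j+1}$ be the point of $L_j$ nearest to $e$.

*Step* 3: Return $e^+=u_{r+1}$.

End of Algorithm 2.1.

We call this reduced sweep *regular* if $J_1,\dots,J_m$ are linearly independent and $\dim L_j=r-j$ for all $j$.

**Lemma 2.1.** *Let the reduced sweep from $e$ be regular. If $x\to0$, $x/|x|\to(0,e)$ and $h=o(|x|)$, then Algorithm 1.1 is eventually well defined, and*

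$$x^+=\big(O(|x|^2),\ |x|e^++o(|x|)\big).$$

*The condition on $h$ holds for the usual choice $h=O(|F(x)|)$.*

**Proof.** Put $\varepsilon=|x|$. Extend $\ell_i$ to $\mathbb R^n$ with gradient $\nabla f_i(y_i)+O(h)$.

If $i\le m$ and $y_i/\varepsilon\to(0,e)$, then $f_i(y_i)=o(\varepsilon)$ and $\nabla\ell_i\to(J_i,0)$. Independence of $J_1,\dots,J_m$ gives $y_{i+1}-y_i=o(\varepsilon)$. By induction, $y_i/\varepsilon\to(0,e)$ for all $i\le m+1$.

Whenever $y_i/\varepsilon\to(0,u)$, Taylor's formula for $f_i-J_i\cdot w$ gives

$$\varepsilon^{-2}\ell_i(\varepsilon^2W,\varepsilon z)\longrightarrow J_i\cdot W+\nabla q_i(u)\cdot(z-u/2)\tag{2.1}$$

coefficientwise. Suppose that the limit in (2.1) is $J_i\cdot W+\lambda_i(z)$ for $i\le m+j$. By regularity these functions have independent linear parts. Therefore

$$A_{m+j}=\{(\varepsilon^2W_\varepsilon(z),\varepsilon z):z\in L_j^\varepsilon\},$$

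where the affine maps $W_\varepsilon$ converge and $L_j^\varepsilon\to L_j$. Thus $A_{m+j}/\varepsilon\to\{0\}\times L_j$, and $y_{m+j+1}/\varepsilon\to(0,u_{j+1})$. Induction on $j$ proves the formula. Finally, $F(x)=o(|x|)$. □

Newton's method takes all linearizations at $e$, and then $(W,z)=(0,e/2)$ solves the limit equations. Its step therefore gives $x/2+o(|x|)$ whenever

$$\text{the vectors }(J_i,\nabla q_i(e)),\quad 1\le i\le n,\quad\text{are linearly independent.}\tag{2.2}$$

**Corollary 2.1.** *Let $r=1$, let $J_1,\dots,J_m$ be independent, and assume (2.2). Take $h_k=O(|F(x_k)|)$. If $t_0\ne0$ and both $|x_0|$ and $|w_0|/|t_0|$ are small enough, the iterates of Algorithm 1.1 converge to $0$ and $|x_{k+1}|/|x_k|\to1/2$.*

**Proof.** Here $e=\pm1$ and the reduced sweep is Newton's. By Lemma 2.1 there are $\delta,C>0$ such that

$$|t^+-t/2|\le|t|/4,\qquad |w^+|\le C|x|^2$$

whenever $0<|t|\le\delta$ and $|w|\le\delta|t|$. A sufficiently short piece of this cone is therefore invariant. In it $x_k\to0$ and $w_k/t_k\to0$, so Lemma 2.1 gives the ratio. □

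## 3. Error analysis

**Basic assumptions:**

(A) We have $q_i(t)=t^{\mathrm T}M_it/\sqrt2$, and all entries of the vectors $J_i$ and the matrices $M_i$ are independent standard normal variables. The other nonlinear terms of $F$ are arbitrary.

(B) The unit vector $e$ is deterministic.

(C) We let $n\to\infty$, with $r\le m$ and $r\log^4r\le m$.

Systems of type (A) arise when the rank-reducing construction of [13], used for the test problems of [6], is applied to a Gaussian system. Conditions (1.2) and (2.2) hold almost surely. For fixed $u$ and $b$, the variance of $\nabla q_i(u)\cdot b$ is

$$\Sigma_u(b)=|u|^2|b|^2+(u\cdot b)^2.$$

We put $\|b\|^2=\Sigma_e(b)$ and denote the corresponding inner product by $\langle\cdot,\cdot\rangle$.

**Lemma 3.1.** *Without changing the law of the reduced sweep, we may assume that $L_j=\{z\in L_{j-1}:\psi_j(z)=0\}$, where*

$$\psi_j=m^{-1/2}\Big(\chi_j\lambda_{m+j}-\sum_{i<m+j}\zeta_{ji}\lambda_i\Big).$$

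*Here $\chi_j>0$, its square is chi-squared with $j$ degrees of freedom, and the $\zeta_{ji}$ are standard normal. These variables are independent of each other and of the $q_i$.*

**Proof.** Let $H_j\subset\mathbb R^{m+j}$ be the column space of the matrix with rows $J_1,\dots,J_{m+j}$. Then $z\in L_j$ means $(\lambda_i(z))_{i\le m+j}\in H_j$. So the sweep depends on the $J_i$ only through the $H_j$. Also, each $H_j$ determines its predecessors.

Write the matrix of the first $m+j-1$ rows in polar form $US^{1/2}$. By orthogonal invariance, $U$ is a uniformly distributed orthonormal frame, independent of the Wishart matrix $S$. The space $H_j$ is the graph over $H_{j-1}$ of

$$y\mapsto(US^{-1/2}J_{m+j})\cdot y.$$

Given $H_{j-1}$, the vector in parentheses has a uniform direction in $H_{j-1}$, independent of its length. Its squared length $J_{m+j}^{\mathrm T}S^{-1}J_{m+j}$ is a ratio of independent chi-squared variables with $m$ and $j$ degrees of freedom [11, Theorem 3.2.12]. It therefore has the law of the projection of $(\zeta_{ji})_i/\chi_j$ onto $H_{j-1}$. □

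Let $V_j$ be the direction space of $L_j$, and let $z_j$ be the point of $L_j$ nearest to $e/2$ in the norm $\|\cdot\|$. Put

$$a_j=z_j-e/2,\qquad T_j=\|a_j\|^2,\qquad k_j=r-j+1.$$

Then $T_0=0$ and $a_r=e^+-e/2$. Write $\psi_j(z_{j-1}+v)=\beta_j+\langle\gamma_j,v\rangle$ for $v\in V_{j-1}$, with $\gamma_j\in V_{j-1}$.

By the *past* at step $j$ we mean all the $\chi_l$ and all variables used before step $j$. Given the past, $\tau\beta_j+\langle\gamma_j,v\rangle$ is centered Gaussian with variance

$$\Gamma_j(\tau,v)=\frac{|G(\tau a+v)|^2}{m}+\frac1m\sum_{l<j}\big(\tau b_l+g_l\cdot(\tau a+v)\big)^2+\frac{\chi_j^2}{m}\Sigma_u\big(\tau(z-u/2)+v\big).\tag{3.1}$$

Here $a=a_{j-1}$, $z=z_{j-1}$, $u=u_j$, $b_l=\lambda_{m+l}(e/2)$, and $G$ has rows $\nabla q_i(e)$, $i\le m$. Almost surely $G$ is injective, so that $\gamma_j\ne0$. Hence the sweep is almost surely regular, Lemma 2.1 applies, and

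$$T_j=T_{j-1}+\beta_j^2/\|\gamma_j\|^2.\tag{3.2}$$

Define $d_j\in V_j$ by $\langle d_j,v\rangle=e\cdot v$ on $V_j$, and put $s_j=\|d_j\|^2$. Then

$$s_0=\tfrac12,\qquad s_j=s_{j-1}-\langle\gamma_j,d_{j-1}\rangle^2/\|\gamma_j\|^2.\tag{3.3}$$

The Euclidean projection $p_j$ of $e$ onto $V_j$ satisfies $|p_j|^2=s_j/(1-s_j)$. That of $a_j$ is $-(e\cdot a_j)p_j$. Consequently,

$$u_{j+1}=\tfrac12(e+p_j)+a_j+(e\cdot a_j)p_j,\qquad \big|u_{j+1}-\tfrac12(e+p_j)\big|\le\sqrt{T_j}.\tag{3.4}$$

Divide $\beta_j$, $\langle\gamma_j,d_{j-1}\rangle$ and $b_j$ by their conditional standard deviations, and call the results $\xi_j$, $\xi_j'$ and $\xi_j''$. When a deviation vanishes, use an auxiliary independent normal variable. Each of the three sequences consists of independent standard normal variables. Similarly, in an orthonormal basis of $V_{j-1}$ determined by the past, write $\gamma_j$ as the square root of its conditional covariance times a standard normal vector $\eta_j\in\mathbb R^{k_j}$.

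In Lemmas 3.2–3.4 we suppose that $r\to\infty$, and put

$$\theta=r/m,\qquad\omega=(\log r)^{-2},\qquad K=\lceil\omega r\rceil,\qquad j_1=r-K.$$

Assumption (C) gives $\theta\le\omega^2$. The letters $c,C$ denote positive absolute constants.

**Lemma 3.2.** *The following hold on an event $\Omega$ whose probability tends to one.*

1. *$|Gv|^2=m(1+O(\omega))\|v\|^2$ for all $v$.*
2. *$|\chi_j^2-j|\le\omega r$ for $j\le r$, and $\big||\eta_j|^2-k_j\big|\le\omega k_j$ for $j\le j_1$.*
3. *$\big|\sum_{l\le j}(\xi_l^2-1)\big|\le r^{2/3}$ for $j\le r$, and likewise for $\xi'$ and $\xi''$.*
4. *With $\hat g_l=g_l/(1+|u_l|)$,*

$$\sum_{l\le r}(\hat g_l\cdot v)^2\le Cr|v|^2\quad(v\in\mathbb R^r),\qquad \sum_{l>j_1}(\hat g_l\cdot v)^2\le CK|v|^2\quad(v\in V_{j_1}+\mathbb Ra_{j_1}).$$

**Proof.** The matrix $G(I+ee^{\mathrm T})^{-1/2}$ is standard Gaussian. Its singular values lie within $2\sqrt r$ of $\sqrt m$ with probability at least $1-2\exp(-r/2)$ [3, Theorem II.13]. This gives (1).

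A chi-squared variable with $k$ degrees of freedom has fourth central moment $O(k^2)$. By a union bound, (2) fails with probability $O(\omega^{-5}/r)$. Kolmogorov's inequality gives (3).

For a fixed unit vector $v$, the variable $\hat g_l\cdot v$ is conditionally centered Gaussian with variance at most $2$. A sum of $N$ consecutive squares therefore satisfies

$$\mathbb E\exp\Big(\tfrac18\sum(\hat g_l\cdot v)^2\Big)\le2^{N/2}.$$

Apply Markov's inequality on a $\frac12$-net of the unit sphere, which needs at most $5^d$ points in dimension $d$. This gives the first bound in (4). For the second, condition on the past at step $j_1+1$, which determines the subspace. Its dimension is at most $K+1$. □

The next lemma finds the deviation created by the first $j_1$ steps.

**Lemma 3.3.** *On $\Omega$,*

$$s_{j_1}=O(\omega),\qquad T_{j_1}=(1+o(1))\frac{\kappa^2\theta r}{K},\qquad \kappa=\frac{\sqrt{2\log2-1}}4.$$

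**Proof.** Consider the indices $j\le j_1$ for which $T_{j-1}\le\sqrt\omega$. They form an initial segment, and all estimates below are uniform on it. By (3.4), $|u_j|\le2$. Hence (3.1) and Lemma 3.2 give

$$\Gamma_j(0,v)=(1+O(\omega))\|v\|^2,\tag{3.5}$$

and so $\|\gamma_j\|^2=(1+O(\omega))k_j$.

By Lemma 3.2(3) and summation by parts,

$$\sum_{i<l\le j}\frac{\xi_l^2}{k_l}=\log\frac{r-i}{r-j}+o(1),\qquad0\le i\le j\le j_1.$$

Each summand is $O(\omega)$, and the sum is $O(\log(1/\omega))$. Therefore

$$\prod_{i<l\le j}\Big(1\pm(1+O(\omega))\frac{\xi_l^2}{k_l}\Big)=(1+o(1))\Big(\frac{r-i}{r-j}\Big)^{\pm1}.\tag{3.6}$$

The same holds for $\xi'$. With $\alpha=j/r$, formulas (3.3), (3.5) and (3.6) yield

$$s_j=(1+o(1))\frac{1-\alpha}2,\qquad |p_{j-1}|^2=\frac{1-\alpha}{1+\alpha}+o(1).\tag{3.7}$$

Write $p=p_{j-1}$. By (3.4), $u_j=(e+p)/2+o(1)$. Both $z_{j-1}-u_j/2$ and $(e-u_j)/2$ equal $(e-p)/4+o(1)$. Since $e\cdot p=|p|^2$,

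$$\Sigma_{(e+p)/2}\Big(\frac{e-p}4\Big)=\frac{1-|p|^4}{32}=\varphi(\alpha)+o(1),\qquad \varphi(\alpha)=\frac{\alpha}{8(1+\alpha)^2}.$$

Thus the third term of $\Gamma_j(1,0)$ is $\theta(\alpha\varphi(\alpha)+o(1))$, and $b_j^2=(\varphi(\alpha)+o(1))(\xi_j'')^2$. Lemma 3.2 gives

$$\sum_{l<j}b_l^2=r\int_0^\alpha\varphi+o(r),\qquad \sum_{l<j}(g_l\cdot a_{j-1})^2=O(r\sqrt\omega).$$

With $B(\alpha)=\alpha\int_0^\alpha\varphi$, we obtain

$$\Gamma_j(1,0)=(1+O(\omega))T_{j-1}+\theta(B'(\alpha)+o(1)).$$

Now (3.2) becomes

$$T_j=\Big(1+(1+O(\omega))\frac{\xi_j^2}{k_j}\Big)T_{j-1}+\theta(B'(\alpha)+o(1))\frac{\xi_j^2}{k_j}.$$

Solving this recursion with (3.6), we find

$$(r-j)T_j=\theta\sum_{i\le j}(B'(i/r)+o(1))\xi_i^2=\theta r(B(\alpha)+o(1)).$$

In particular, $T_j=O(\theta/\omega)=O(\omega)$, which is less than $\sqrt\omega$ for large $r$. The initial segment therefore reaches $j_1$. Since $B(1)=(\log2-\frac12)/8=\kappa^2$, the lemma follows. □

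The last $K$ steps amplify this deviation. They are governed by the function

$$\Phi(T)=T+\tfrac12\theta T^2.$$

**Lemma 3.4.** *On $\Omega$, uniformly for $j>j_1$, $\tau\in\mathbb R$ and $v\in V_{j-1}$,*

$$\Gamma_j(\tau,v)=(1+O(\omega))\big(\Phi(T)\tau^2+\Phi'(T)\|v\|^2\big),\qquad T=T_{j-1}.$$

**Proof.** Put $Q=\Phi(T)\tau^2+\Phi'(T)\|v\|^2$. Since $T\ge T_{j_1}$, Lemma 3.3 gives $\theta\le C\omega T$. We estimate the three terms of (3.1).

The first is $(1+O(\omega))(T\tau^2+\|v\|^2)$, because $\langle a,v\rangle=0$.

In the second, $|u_l|\le2$ for $l\le j_1$, and $|u_l|\le1+\sqrt T$ for $j_1<l<j$. Also $b_l^2\le C(1+|u_l|)^4(\xi_l'')^2$ and $\tau a+v\in V_{j_1}+\mathbb Ra_{j_1}$. Split the sum at $j_1$. By Lemma 3.2(3) and (4), this term is at most

$$C\theta\big((1+T+\omega T^2)\tau^2+(1+\omega T)\|v\|^2\big)=O(\omega)Q.$$

For the third term, note that $a_i-a_{j_1}\in V_{j_1}$ for $i\ge j_1$. Hence

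$$|e\cdot a_i|\le\sqrt{T_{j_1}}+\sqrt{s_{j_1}T_i}.\tag{3.8}$$

Put $D=1+\sqrt T$ and $E=1+\omega D$. We have

$$e\cdot a=O(\sqrt\omega D),\qquad |p_{j-1}|=O(\sqrt\omega),\qquad e\cdot v=O(\sqrt\omega)\|v\|.$$

It follows that

$$|a|^2=T+O(\omega D^2),\qquad a\cdot v=O(\omega D)\|v\|,\qquad |v|^2=(1+O(\omega))\|v\|^2.$$

By (3.4), $u=a+O(E)$ and $z-u/2=a/2+O(E)$. Substitution gives

$$\Sigma_u\big(\tau(z-u/2)+v\big)=\tfrac12T^2\tau^2+T\|v\|^2+O(ED)\big(D^2\tau^2+\|v\|^2\big).$$

Since $\theta\sqrt T\le\sqrt\theta(1+\theta T)$, we have $\theta ED\le C\omega\Phi'(T)$. For $T\ge1$ this implies $\theta ED^3\le C\omega\Phi(T)$. For $T<1$ the same bound follows from $\theta\le C\omega T$.

Finally, $\chi_j^2/m=\theta(1+O(\omega))$. The third term is therefore $\theta(\frac12T^2\tau^2+T\|v\|^2)+O(\omega)Q$. Adding the three terms proves the lemma. □

To describe the limits, let $N_1,N_2,\dots$ be independent standard normal variables, and put

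$$Y_k=\frac{N_{k+1}^2}{N_1^2+\dots+N_k^2}.$$

The $Y_k$ are independent, because the direction of a standard normal vector is independent of its length. Almost surely $\sum Y_k^2<\infty$, and

$$\frac1K\prod_{k\le K}(1+Y_k)\to\frac1{N_1^2},\qquad \frac1K\prod_{k\le K}(1+Y_k/2)^2\to Z\in(0,\infty).\tag{3.9}$$

Indeed, the first product telescopes, and the ratio of the two products converges. The second limit defines $Z$. We write $\Rightarrow$ for convergence in law.

**Theorem 3.1** (Threshold theorem). *Assume* (A), (B) *and* (C).

1. *$|e^+-e/2|\to0$ in probability if and only if $r=o(\sqrt n)$.*
2. *If $r\to\infty$, then $|e^+-e/2|/\min\{r/\sqrt n,r^{1/4}\}$ and its reciprocal are bounded in probability. The angle between $e$ and $e^+-e/2$ tends to $\pi/2$ in probability.*
3. *If $r\to\infty$ and $r=o(n^{2/3})$, then*
$$\frac{\sqrt n}{r}\,|e^+-e/2|\Rightarrow\frac{\kappa}{|N_1|}.$$
4. *If $r/n^{2/3}\to\infty$, then $r^{-1/4}|e^+|\Rightarrow(2\kappa^2Z)^{1/4}$.*

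**Proof.** First let $r\to\infty$. For $j>j_1$, conditional Gaussian regression on $\eta_j$ gives

$$\beta_j=\sigma_j\bar\xi_j+\mu_j\tilde\xi_j.$$

Here $\sigma_j,\mu_j\ge0$ are determined by the past, $\tilde\xi_j$ is the component of $\eta_j$ along a unit vector determined by the past, and $\bar\xi_j$ is standard normal and independent of $\eta_j$ and the past. The ratios $\bar\xi_j^2/|\eta_j|^2$ are thus independent and have the laws of the $Y_{k_j}$. We give them those names.

On $\Omega$, with $T=T_{j-1}$, Lemma 3.4 and polarization give

$$\mu_j=O(\omega)\sqrt{\Phi(T)},\qquad \sigma_j^2=(1+O(\omega))\Phi(T),\qquad \|\gamma_j\|^2=(1+O(\omega))\Phi'(T)|\eta_j|^2.$$

Hence $T_j-T=X_j\Phi(T)/\Phi'(T)$, where $X_j\ge0$ and

$$|X_j-Y_{k_j}|\le C\omega\,\frac{\bar\xi_j^2+\tilde\xi_j^2}{|\eta_j|^2}.$$

The last fraction has mean $1/(k_j-2)+1/k_j$ for $k_j\ge3$, and is bounded in probability for $k_j=1,2$. Therefore

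$$\sum_{j>j_1}|X_j-Y_{k_j}|=O_P(\omega\log r)=o_P(1).\tag{3.10}$$

Since $\Phi$ is quadratic,

$$\frac{\Phi(T_j)}{\Phi(T_{j-1})}=1+X_j+\nu_{k_j}X_j^2,\qquad \nu_k=\frac14\Big(1-\frac1{(1+\theta T_{r-k})^2}\Big).$$

For $0\le\nu\le1/4$, the function $\log(1+x+\nu x^2)$ is 1-Lipschitz on $x\ge0$. Lemma 3.3 and (3.10) now give

$$\frac{\Phi(T_r)}{\kappa^2\theta r}=\frac{1+o_P(1)}K\prod_{k\le K}(1+Y_k+\nu_kY_k^2).\tag{3.11}$$

This product lies between the two products in (3.9). So $\Phi(T_r)$ has exact order $\theta r$ in probability, and $T_r$ has exact order $\min\{\theta r,\sqrt r\}$. In particular $T_{j_1}/T_r\to0$ in probability, and (3.8) gives

$$e\cdot a_r=o_P(\sqrt{T_r}),\qquad |a_r|^2=(1+o_P(1))T_r.$$

As $\theta r\sim r^2/n$, this proves (2).

Replacing the $\nu_k$ by numbers $\nu_k'\in[0,1/4]$ changes the logarithm of the product in (3.11) by at most $\sum|\nu_k-\nu_k'|Y_k^2$.

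If $r=o(n^{2/3})$, then $\theta T_r\to0$ in probability. Thus $\max_k\nu_k\to0$ and $\Phi(T_r)/T_r\to1$ in probability. The first limit in (3.9) gives (3).

If $r/n^{2/3}\to\infty$, then $\theta^2r\to\infty$. Omitting finitely many factors in (3.11) shows that $\theta T_{r-k}\to\infty$, and hence $\nu_k\to1/4$, in probability for each fixed $k$. Since $\sum Y_k^2<\infty$, we may replace every $\nu_k$ by $1/4$. Also $\Phi(T_r)=(1+o_P(1))\theta T_r^2/2$. Thus $T_r^2/r\Rightarrow2\kappa^2Z$, which gives (4).

Finally, let $r$ be fixed. The law of large numbers and (3.1) give $\Gamma_j(0,v)\ge\|v\|^2/2$ with probability tending to one. Induction on $j$, using (3.1), (3.2) and (3.4), shows that $\Gamma_j(1,0)$ and $T_j$ are $O_P(1/m)$. Every subsequence has a further subsequence on which $r$ is fixed or tends to infinity. Together with (2), this proves (1). □

The failure above $\sqrt n$ is not caused by choosing the nearest point in Step 2.

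**Theorem 3.2.** *Assume* (A), (B), (C) *and $r/\sqrt n\to\infty$. In Algorithm 2.1, let $u_{j+1}\in L_j$ be any Borel function of $L_1,\dots,L_j$. Then, for every fixed $R$,*

$$\mathbb P\Big(|e^+|\le R\ \text{ and }\ \max_{j\le r}|u_j|\le\frac{\sqrt{m/r}}{\log r}\Big)\to0.$$

*In particular, $\max_{j\le r+1}|u_j|\to\infty$ in probability for every such rule.*

**Proof.** Lemmas 3.1 and 3.2 and formulas (3.1)–(3.3) do not depend on the rule. Work on the intersection of $\Omega$ with the stated event. There $\theta|u_j|^2\le\omega$, so (3.5) holds for all $j$. Hence (3.7) holds for $j\le j_1$.

Let $r/4<j\le r/2$. By (3.7), $|e-p_{j-1}|^2\ge2/5-o(1)$. If $T_{j-1}\le1/100$, every point of $L_{j-1}$ therefore has Euclidean norm at least $1/5$. This applies to $u_j$ and $2z_{j-1}-u_j$, so the third term of $\Gamma_j(1,0)$ is at least $c\theta$. If $T_{j-1}>1/100$, the first term is at least $c\theta$. Summing (3.2) gives $T_{\lfloor r/2\rfloor}\ge c\theta$.

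For later $j$, the first term of (3.1) gives

$$T_j\ge T_{j-1}\big(1+(1-C\omega)\xi_j^2/|\eta_j|^2\big).$$

For $k_j\ge9$, the Cauchy–Schwarz inequality yields

$$\mathbb E\,\xi_j^2\big||\eta_j|^{-2}-k_j^{-1}\big|=O(k_j^{-3/2}),\qquad \mathbb E\,\xi_j^4|\eta_j|^{-4}=O(k_j^{-2}).$$

Also $\sum_{j>r/2}\xi_j^2/k_j=\log r+O_P(1)$. Using $\log(1+x)\ge x-x^2/2$ for $k_j\ge9$, and $\omega\log r\to0$, we obtain

$$\log T_r\ge\log(\theta r)-O_P(1).$$

But $\theta r\to\infty$, whereas $T_r\le2(R+1)^2$ on the event. Its probability must tend to zero. The last assertion follows from $\sqrt{m/r}/\log r\ge\log r$. □

## 4. Examples

**Example 4.1.** Corollary 2.1 fails for every $r\ge2$. With $m\ge1$, take

$$f_i=w_i\quad(i\le m),\qquad f_{m+1}=w_1+|t|^2,\qquad f_{m+j}=w_1+|t|^2+t_j^2/10\quad(2\le j\le r).$$

The only root is $0$, and (1.2) holds. Newton's method maps $(w,t)$ to $(0,t/2)$ whenever $t_1\cdots t_r\ne0$, so it converges from almost every point.

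For $t\ne0$, Algorithm 1.1 with $h=0$ gives $y_{m+1}=(0,t)$ and $y_{m+2}=(0,u)$, where $u=t/2$. At the latter point $f_{m+2}\ge|u|^2$, and its gradient along $A_{m+1}$ has norm

$$\tfrac15|u_2|\sqrt{1-u_2^2/|u|^2}\le|u|/10.$$

The next correction has length at least $5|t|$. Since the corrections are mutually orthogonal, every sweep either breaks down or gives $|t^+|\ge4|t|$.

**Example 4.2.** The system $F(w,t)=(w,w+t^2)^{\mathrm T}$ satisfies the assumptions of [6, Theorem 3.1]. Apply the modified algorithm of [6] at $x_k=(0,t)$, with fixed admissible bordering matrices. The first equation leaves $x_k$ unchanged. The transformed second function has value $t^2$ at $x_k$, and by construction its difference quotient along the $t$-axis stays away from zero. Hence $x_{k+1}=(0,t+O(t^2))$, which excludes the Q-quadratic convergence asserted there.

**Example 4.3.** Assume (A)–(C) and $r/\sqrt n\to\rho\in(0,\infty)$. Theorem 3.1 gives

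$$|e^+|^2\Rightarrow\frac14+\frac{\kappa^2\rho^2}{N_1^2},\qquad \mathbb P(|e^+|>1)\to\mathbb P\Big(|N_1|<\frac{2\kappa\rho}{\sqrt3}\Big).$$

Table 1 evaluates these formulas.

Table 1. Limiting behavior of one sweep at the threshold

| $\rho$ | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| Probability that the error increases | 0.142 | 0.280 | 0.527 | 0.849 | 0.996 |
| Median error ratio | 0.55 | 0.68 | 1.05 | 1.91 | 3.72 |

### 4.1. Comparison

(1) *Amount of work.* Algorithm 1.1 linearizes $f_i$ at a point of $A_{i-1}$. For $i\ge m+2$ one can instead take differences at $x$, within the affine hull of $x$ and $A_{i-1}$. This is the ordinary discrete Newton linearization, and it costs at most $r-1$ extra function values in total. If $J_1,\dots,J_m$ are independent and (2.2) holds, the proof of Lemma 2.1 then gives $x^+=x/2+o(|x|)$ for every $r$. The amplification in Theorem 3.1 is thus the price of saving $r-1$ values out of about $n^2/2$.

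(2) *Scope.* Like the results for Newton's method in [4,7,8,12], Corollary 2.1 and Example 4.1 concern whole sequences of iterates. Theorems 3.1 and 3.2 concern one sweep. By Fubini's theorem, the halving below the threshold and the expansion above it hold, for most systems satisfying (A) and (C), on all but a vanishing fraction of the null directions. The direction produced by a sweep depends on $F$, however, and we have not determined the joint law of successive sweeps.
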